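\documentclass[journal]{IEEEtran}

\usepackage{cite, amssymb, amsmath}

\def\bx{{\mathbf x}}
\def\ba{{\mathbf a}}
\def\be{{\mathbf e}}
\def\bh{{\mathbf h}}
\def\bv{{\mathbf v}}
\def\bdelta{{\boldsymbol \delta}}
\def\hbx{\hat{\mathbf x}}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Error Bound in Sequential Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequential compressed sensing a decoder uses a few fresh random
measurements to judge its current reconstruction. The main quantitative
guarantee, due to Malioutov, Sanghavi and Willsky, bounds the
reconstruction error by an explicit multiple of the distance to the set of
signals that fit all the data. Their proof finds the distribution of a
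random angle, and then estimates the mean and the variance of its cosecant.

In this paper we show that the distribution, the mean and the variance can
all be bypassed. The expression that served as an upper bound on the
variance is exactly the expectation of a different square, which can be
evaluated by exchanging two averages. Markov's inequality then gives the
bound over its whole range of parameters, with a smaller constant and with
a lower bound on the error at the same confidence level.

We also give short proofs of the three stopping rules for exact recovery
with continuous and Bernoulli measurements.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The number of measurements that compressed sensing (CS) needs depends on
the sparsity of the signal, which is seldom known in advance. Malioutov,
Sanghavi and Willsky \cite{MSW} proposed to take the measurements one at a
time, and to test each reconstruction against those that arrive after it.
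They proved four propositions. Three are stopping rules that certify exact
recovery. The fourth, which we take to be the main theorem, bounds the
error for an arbitrary signal and for any decoder that fits the data. It
compares the unknown error after $M$ Gaussian measurements with an
observable distance, computed from $T$ further measurements.

Let $s$ be the ratio of that distance to the error. The proof in \cite{MSW}
applies Chebyshev's inequality to $1/s$, and most of its work goes into
bounding the mean and the variance of this variable. Our approach is to
compare $1/s$ with a multiple of $s$, rather than with its own mean. In the
square $(1/s - \mu^2 s)^2$ the cross term is a constant, so its expectation
involves only $E[s^2]$ and $E[s^{-2}]$, and a single identity gives both.
Since $\mu$ always lies between $1/s$ and $\mu^2 s$, a small square forces
$1/s$ to be close to $\mu$.

We fix the model in Section \ref{S:overview}, and we number the
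propositions as in \cite{MSW}. Sections \ref{S:continuous} and
\ref{S:bernoulli} treat the exact stopping rules, Propositions
\ref{prop:agree}--\ref{prop:bernoulli}. The ideas there are standard, and
we include them so that all four results are covered. The new proof is that
of Proposition \ref{prop:main} in Section \ref{S:near_sparse}. It does not
depend on the other three.

The closest earlier work is \cite{MSW} itself, which contains the only
previous proof of this bound that we know. Ward \cite{Ward} obtains related
guarantees from held-out measurements through the Johnson--Lindenstrauss
lemma, and Kenney and Laub \cite{KenneyLaub} used projections onto random
subspaces to estimate norms in numerical analysis. We compare the arguments
at the end of Section \ref{S:near_sparse}.

\section{Brief overview of the sequential model}
\label{S:overview}

A fixed signal $\bx^* \in \rR^N$ is observed through $y_i = \ba_i' \bx^*$,
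$i = 1, 2, \ldots$, where the vectors $\ba_i$ are random. Let $A^M$ be the
matrix with rows $\ba_1', \ldots, \ba_M'$. The signals that fit the first
$M$ measurements form the affine space
\begin{equation}
\label{eqn:H}
 H_M = \bx^* + \ker A^M .
\end{equation}
At step $M$ a decoder returns a {\em feasible} reconstruction
$\hbx^M \in H_M$. This may be any measurable function of the {\em past},
by which we mean the data received so far together with any independent
randomness used by the decoder. We write $\bdelta = \hbx^M - \bx^*$ for the
error, so that $\bdelta \in \ker A^M$. The Euclidean norm and distance are
denoted by $\Vert \cdot \Vert$ and $d(\cdot,\cdot)$, and the number of
non-zero entries by $\Vert \cdot \Vert_0$.

The exact stopping rules use one property of the ensemble: at every step
$i \ge 0$, and for every $\bv \ne 0$ determined by the past,
\begin{equation}
\label{eqn:miss}
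 \Pr( \ba_{i+1}' \bv = 0 \mid \mbox{past} ) \le p .
\end{equation}
The {\em generic continuous} ensembles of \cite{MSW}, in which a new vector
almost surely avoids any proper subspace determined by the earlier ones,
satisfy (\ref{eqn:miss}) with $p = 0$.

\begin{lemma}
\label{lem:atom}
If the entries of all the $\ba_i$ are independent, and no entry takes any
single value with probability greater than $p$, then (\ref{eqn:miss})
holds.
\end{lemma}

{\em Proof.} Given the past, choose $j$ with $v_j \ne 0$ and condition on
all entries of $\ba_{i+1}$ except the $j$-th. Only one value of that entry
makes $\ba_{i+1}' \bv$ vanish. $\square$\\

Thus $p = 0$ for i.i.d. continuous entries, and $p = 1/2$ for i.i.d.
equiprobable $\pm 1$ entries.\footnote{For the latter, \cite{MSW} quotes a
bound for subspaces of any dimension from \cite{TaoVu}. That bound and the
conditioning argument go back to Odlyzko \cite{Odlyzko}. Only hyperplanes
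are needed here.}

\section{Stopping rules for continuous ensembles}
\label{S:continuous}

The first rule stops when two consecutive reconstructions coincide. Its
proof in \cite{MSW} is already immediate, and we only condense it.

\begin{proposition}
\label{prop:agree}
For a generic continuous ensemble, the event that
$\hbx^{M+1} = \hbx^M \ne \bx^*$ has probability $0$.
\end{proposition}

{\em Proof.} On this event $\bdelta \ne 0$ and $\ba_{M+1}' \bdelta = 0$.
Apply (\ref{eqn:miss}). $\square$\\

The second rule stops when the reconstruction has fewer non-zero entries
than there are measurements. The proof in \cite{MSW} uses the
non-singularity of random submatrices, and separates two cases according to
how the supports of $\bx^*$ and $\hbx^M$ meet. Both steps disappear if we
adjoin $\bx^*$ to the candidate coordinate subspace.

\begin{proposition}
\label{prop:sparse}
For a generic continuous ensemble, the event that
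$\Vert \hbx^M \Vert_0 < M$ and $\hbx^M \ne \bx^*$ has probability $0$.
\end{proposition}

{\em Proof.} Fix $\cJ \subset \{1, \ldots, N\}$ with $|\cJ| < M$. Let $U_0$
be spanned by $\bx^*$ and the coordinate vectors $\be_j$, $j \in \cJ$, and
let $U_i = U_0 \cap \ker A^i$. If $U_i \ne \{0\}$, then (\ref{eqn:miss}),
applied to a non-zero vector of $U_i$,\footnote{For a measurable choice,
take the first non-zero vector among the projections of
$\be_1, \ldots, \be_N$ onto $U_i$.} shows that $\dim U_{i+1} < \dim U_i$
almost surely. As $\dim U_0 \le M$, we get $U_M = \{0\}$ almost surely, and
this holds simultaneously for the finitely many sets $\cJ$. But if $\hbx^M$
is supported on $\cJ$, then $\bdelta \in U_M$. $\square$\\

This is a form of the known fact that $K+1$ generic measurements identify a
fixed $K$-sparse vector \cite{Baron, WuVerdu}. The underlying principle,
that a generic kernel misses a set of small dimension, is developed much
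further in \cite{Stotz, KiralyTheran}.

\section{Stopping rule for the Bernoulli ensemble}
\label{S:bernoulli}

With $\pm 1$ entries a wrong reconstruction can survive a new measurement,
so the rule waits for $T$ agreements. As in the proof in \cite{MSW}, the
quantity to be bounded is the probability of accepting a wrong
reconstruction from a given step $M$.

\begin{proposition}
\label{prop:bernoulli}
For the Bernoulli ensemble, the event that
$\hbx^M = \cdots = \hbx^{M+T} \ne \bx^*$ has probability at most $2^{-T}$.
\end{proposition}

{\em Proof.} On this event $\bdelta \ne 0$ and $\ba_{M+i}' \bdelta = 0$ for
$i = 1, \ldots, T$. Apply (\ref{eqn:miss}) with $p = 1/2$ at each of these
$T$ steps. $\square$

\section{Error bound for near-sparse signals}
\label{S:near_sparse}

We now come to the main result. When the signal is only approximately
sparse, one wants to stop once the error is small. The measurement vectors
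in this section are i.i.d. $\cN(0, I)$, and $\bx^*$ is arbitrary. Let
$L = N - M$ and $3 \le T \le L$,\footnote{This is the range of the result
in \cite{MSW}, whose derivation needs $T > 2$ and a subspace of dimension
$L - T$.} and put
\begin{equation}
\label{eqn:constants}
 \mu = \sqrt{\frac{L}{T}}, \qquad
 \sigma = \sqrt{\frac{L-2}{T-2} - \frac{L}{T}} .
\end{equation}
The second radicand equals $\frac{2(L-T)}{T(T-2)}$, so it is non-negative.

\begin{proposition}
\label{prop:main}
Let $D = d(\hbx^M, H_{M+T})$. For every $k > 0$, with probability at least
$1 - 1/k^2$,
\begin{equation}
\label{eqn:main}
 (\mu - k \sigma) D \le \Vert \bx^* - \hbx^M \Vert \le (\mu + k \sigma) D .
\end{equation}
\end{proposition}

Proposition 4 of \cite{MSW} is the upper bound with $\mu + k\sigma$
replaced by $\bar{C}^k_T = \sqrt{\frac{L-2}{T-2}} + k \sigma$. It follows
from (\ref{eqn:main}), because $\mu^2 \le \frac{L-2}{T-2}$.\\

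{\em Proof.} Condition on the past at step $M$. If $\bdelta = 0$, then
$D = 0$ and (\ref{eqn:main}) holds, so let $\bdelta \ne 0$. Almost surely
$V = \ker A^M$ has dimension $L$, and the orthogonal complement of
$\ker A^{M+T}$ in $V$ has dimension $T$. Let $P$ be the orthogonal
projection onto this complement. Since $\bdelta \in V$, (\ref{eqn:H}) gives
$D = \Vert P \bdelta \Vert$. Set $s = D / \Vert \bdelta \Vert$. Orthogonal
maps of $V$, extended by the identity on $V^\perp$, fix the old measurement
vectors and preserve the law of the new ones. They carry any direction in
$V$ to any other, so $\Vert P \bv \Vert$ is distributed as
$s \Vert \bv \Vert$ for every fixed $\bv \in V$.

Let $m_q(n)$ be the $q$-th moment of the length of a standard Gaussian
vector in $\rR^n$, and let $\bh$ be a standard Gaussian vector in $V$,
independent of $P$. For fixed $P$, the vector $P \bh$ is standard Gaussian
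in $T$ dimensions. Averaging the non-negative variable
$\Vert P \bh \Vert^q$ first over $\bh$, or first over $P$, therefore gives
\begin{equation}
\label{eqn:two_ways}
 m_q(T) = E \Vert P \bh \Vert^q = E[s^q] \, m_q(L) .
\end{equation}
Here $m_2(n) = n$. For $n \ge 3$, polar coordinates and an integration by
parts give
\begin{equation*}
 m_{-2}(n) = \frac{\int_0^\infty r^{n-3} e^{-r^2/2} \, dr}
                  {\int_0^\infty r^{n-1} e^{-r^2/2} \, dr}
           = \frac{1}{n-2} .
\end{equation*}
So $E[s^2] = \frac{T}{L}$ and $E[s^{-2}] = \frac{L-2}{T-2}$. In particular
$s > 0$ almost surely, and
\begin{equation}
\label{eqn:square}
 E \left[ \left( \frac{1}{s} - \mu^2 s \right)^2 \right]
 = \frac{L-2}{T-2} - \frac{2L}{T} + \frac{L}{T} = \sigma^2 .
\end{equation}

By Markov's inequality, $|1/s - \mu^2 s| \le k \sigma$ with probability at
least $1 - 1/k^2$ (almost surely, if $\sigma = 0$). The number $\mu$ is the
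geometric mean of $1/s$ and $\mu^2 s$, so it lies between them, and on the
same event $|1/s - \mu| \le k \sigma$. Multiplying by $D$ gives
(\ref{eqn:main}). $\square$\\

The last step gives away a little for the sake of brevity. The function
$t - \mu^2/t$ is increasing for $t > 0$, so solving a quadratic shows that
the event $|1/s - \mu^2 s| \le k \sigma$ is exactly
\begin{equation}
\label{eqn:sharp}
 \gamma_- D \le \Vert \bdelta \Vert \le \gamma_+ D, \quad
 \gamma_\pm = \sqrt{\mu^2 + \frac{k^2 \sigma^2}{4}} \pm \frac{k \sigma}{2} .
\end{equation}
This interval is half as long as the one in (\ref{eqn:main}), and
$\gamma_-$ is always positive. For example, with $L = 100$, $T = 5$ and
$k = 3$ we have $\bar{C}^k_T \approx 16.4$, while $\gamma_+ \approx 12.3$
and $\gamma_- \approx 1.6$.

\subsection{Comparison with Earlier Analyses}

The first paragraph of our proof is the geometric reduction of \cite{MSW},
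where $s$ is written as $\sin(\theta_T)$. The values of $E[s^{\pm 2}]$ also
appear there. After the reduction, the argument in \cite[Section V and
Appendix A]{MSW} has two parts, and we replace each by one identity.

The first part identifies the law of $s^2$ as that of a ratio of two
dependent sums of squared Gaussians. It then finds $E[s^2]$ by
exchangeability, and $E[s^{-2}]$ by a separate argument, which splits the
ratio into independent $\chi^2$ and inverse-$\chi^2$ factors and quotes
their means. In (\ref{eqn:two_ways}) both moments come at once, and the law
of $s$ is never needed. Converting spherical averages into Gaussian ones in
this way is a classical device.

The second part applies Jensen's inequality twice, to bound $E[1/s]$ from
above and from below. It turns the lower bound into a bound on the
variance, and substitutes the estimates of the mean and the variance into
Chebyshev's inequality. With (\ref{eqn:square}) none of these estimates is
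needed. The square is the familiar one from the proof of $t + 1/t \ge 2$.
Our observation is that its expectation is exactly the quantity $\sigma^2$
in the theorem, which leaves Markov's inequality as the only probabilistic
estimate.

Other routes lead to different statements. For $T < L$ the variable $s^2$
has a beta distribution, and exponential tail bounds for it are known
\cite{FranklMaehara, DasguptaGupta, HenziDuembgen}. They can be much better
than (\ref{eqn:main}) at very high confidence. However, they rest on the
density or on moment generating functions, and recovering $\bar{C}^k_T$
from them would take a further comparison over all $L$, $T$ and $k$. The
bound in \cite{Ward} uses the norm of the held-out residuals in place of
$D$. It covers more ensembles and does not require feasibility, but it does
not become exact as $T$ reaches $L$, as (\ref{eqn:main}) does.

\section{Conclusion and discussion}

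The error bound of sequential CS follows from rotational symmetry, one
exchange of averages, and Markov's inequality for one square. The original
proof was already elementary. What we gain is an argument with fewer steps,
in which the constant $\sigma$ comes from an identity, and a conclusion
that is tighter and two-sided. The three exact stopping rules follow from
the single property (\ref{eqn:miss}).

We have not revisited the remaining parts of \cite{MSW}: the $\chi^2$
intervals based on residuals, with or without noise, the heuristic for
sparse Bernoulli solutions, and the warm-start method for the linear
program. None of them is used in the four propositions.

Finally, as in \cite{MSW}, the probabilities in Propositions
\ref{prop:bernoulli} and \ref{prop:main} refer to given values of $M$ and
$T$. A decoder that tests many steps can control its overall error
probability by a union bound. Propositions \ref{prop:agree} and
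\ref{prop:sparse} concern events of probability zero, and so they hold for
all steps at once.

\begin{thebibliography}{12}

\bibitem{MSW}
D.~M. Malioutov, S.~R. Sanghavi, and A.~S. Willsky, ``Sequential compressed
sensing,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, no.~2, 2010.
arXiv:1003.0219.

\bibitem{Ward}
R.~Ward, ``Compressed sensing with cross validation,'' \emph{IEEE Trans.
Inf. Theory}, vol.~55, no.~12, 2009. arXiv:0803.1845.

\bibitem{KenneyLaub}
C.~S. Kenney and A.~J. Laub, ``Small-sample statistical condition estimates
for general matrix functions,'' \emph{SIAM J. Sci. Comput.}, vol.~15,
no.~1, 1994.

\bibitem{TaoVu}
T.~Tao and V.~Vu, ``On the singularity probability of random Bernoulli
matrices,'' \emph{J. Amer. Math. Soc.}, vol.~20, 2007.

\bibitem{Odlyzko}
A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm 1$
vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.

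\bibitem{Baron}
D.~Baron, M.~F. Duarte, M.~B. Wakin, S.~Sarvotham, and R.~G. Baraniuk,
``Distributed compressive sensing,'' arXiv:0901.3403.

\bibitem{WuVerdu}
Y.~Wu and S.~Verd\'u, ``Optimal phase transitions in compressed sensing,''
\emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012. arXiv:1111.6822.

\bibitem{Stotz}
D.~Stotz, E.~Riegler, and H.~B\"olcskei, ``Almost lossless analog signal
separation,'' arXiv:1305.3422.

\bibitem{KiralyTheran}
F.~J. Kir\'aly and L.~Theran, ``Coherence and sufficient sampling densities
for reconstruction in compressed sensing,'' arXiv:1302.2767.

\bibitem{FranklMaehara}
P.~Frankl and H.~Maehara, ``Some geometric applications of the beta
distribution,'' \emph{Ann. Inst. Statist. Math.}, vol.~42, 1990.

\bibitem{DasguptaGupta}
S.~Dasgupta and A.~Gupta, ``An elementary proof of a theorem of Johnson and
Lindenstrauss,'' \emph{Random Structures Algorithms}, vol.~22, no.~1, 2003.

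\bibitem{HenziDuembgen}
A.~Henzi and L.~D\"umbgen, ``Various new inequalities for beta
distributions,'' arXiv:2202.06718.

\end{thebibliography}

\end{document}
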